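# Minimax Limits of Teaching Invariance with Privileged Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator recorded at training time can teach a predictor to ignore unknown shortcuts. The joint law of mediator and label is the same in every environment, so one might expect only the student to pay for distribution shift. We show that the teacher pays too. We study binary classification in the anti-causal model of Zapzalka & Makar. The shortcut distribution may be reweighted by a factor of at most $\kappa\ge10$, and one of $2^\ell$ candidate students reproduces a Bayes teacher. For teachers defined by slabs in $\mathbb R^d$, the minimax excess target risk from $n$ examples, in the worst case over student classes, is of order

$$\min\Big\{1,\ \sqrt{\min(\ell,d)/n}+\kappa(\ell+d)/n\Big\}.$$

No learner avoids the term $\kappa d/n$, even with two students and one binary shortcut. The upper bound holds for every teacher class of VC dimension $d$ and any number of shortcuts. VC dimension does not determine the cost, however. For every teacher class with a sign symmetry, the coefficient of $\kappa/n$ lies between $\ell+\sqrt{\ell r}$ and $\ell+r$, up to constants and terms free of $\kappa$. Here $r$ is a higher-order star number, and both ends are attained.

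## 1 Introduction

A classifier that relies on a shortcut fails when the shortcut's association with the label changes. Zapzalka & Makar propose to prevent this with *mediators*: variables that carry the whole effect of the label on the input and are seen only in training. Their Mediator Bottleneck Model (MBM) reconstructs the mediator and then classifies it. Their second method, TIPMI, trains a teacher on the mediator and distills it into a student that reads the raw input.

Consider their example of knee X-rays, with joint measurements as the mediator. Suppose that one scanner is rare in training and common at deployment, and that two candidate students disagree on a few training images. Some of these images show ordinary knees on the rare scanner. Others show exceptional knees. Only the first kind will become frequent. A flexible teacher can explain either kind as exceptional, so the mediator may not reveal which student to trust.

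The existing theory leaves two questions open. **(1)** It bounds the effect of shift by the worst-group discrepancy between teacher and student, and then assumes a bound on that discrepancy. How many examples are needed to make it small? **(2)** TIPMI avoids modeling the mediator. Does this have a statistical price?

In this paper, we answer both questions for the zero-one loss, a finite student class that contains an invariant student, and shifts with density ratio at most $\kappa$. Table 1 shows the simplest case.

**Table 1:** Examples needed for excess target risk $\varepsilon$ with the hardest pair of students. Here $\varepsilon$ is below an absolute constant, $d\ge3$, and $\kappa\ge\max\{10,d,1/\varepsilon\}$. All four classes (Section 3.2) have VC dimension $\Theta(d)$.

| Teacher class | Sample complexity |
|---|---|
| Lookup tables | $\Theta(\kappa/\varepsilon)$ |
| One exception per stratum | $\Theta(\kappa\sqrt d/\varepsilon)$ |
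| Linear classifiers | $\Omega(\kappa d/(\varepsilon\log d))$ and $O(\kappa d/\varepsilon)$ |
| Slabs | $\Theta(\kappa d/\varepsilon)$ |

We make three contributions. **(1)** We determine the minimax rate for slab teachers up to constants. This is also the worst case over teacher classes of comparable VC dimension. **(2)** For every teacher class with a sign symmetry, we bound the teacher's cost from both sides by a single combinatorial parameter. **(3)** For slab teachers, we determine when reconstructing the mediator lowers the cost of shift. We also show that shortcut labels can be far more informative than mediators.

## 2 Related Work

**Privileged information and distillation.** Learning with privileged information is due to Vapnik & Vashist (2009), and Lopez-Paz et al. (2015) connected it to distillation. Wang (2019) analyzes it through agreement between two views, an idea our estimator also uses. Sharoni & Sabato (2023) show that the guarantees of privileged ERM need a privileged class of low capacity. Their result concerns one algorithm and involves no shift. Breitholtz et al. (2023) give upper bounds for domain adaptation when privileged features are observed in the target domain. Yamamoto & Wainwright (2026) fit a teacher to the student's residuals, using target covariates. We use no target data, and our lower bounds apply to all learners.

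**Shortcuts and robustness.** The causal model extends those of Makar et al. (2022) and Veitch et al. (2021). Reweighting is known to inflate a classifier's own error; see Aigner-Horev et al. (2026) for sample complexities under divergence constraints. Our term $\kappa\ell/n$ is of this familiar kind. The term $\kappa d/n$ belongs to a model whose input distribution never shifts, and we know of no earlier lower bound of that form.

**Abstention and testing.** Several of our tools come from these areas. The teachers in our upper bounds are one-inclusion predictors (Haussler et al., 1994) that may abstain (El-Yaniv & Wiener, 2010). Jiang (2026) studies abstention through two-sided cores of the one-inclusion graph. Our Lemma 2 uses the same object, and we claim no priority for it. Star rank extends the star number of Hanneke & Yang (2015), along the lines of Shelah's dp-rank. The Gaussian comparison in Appendix B is essentially that of Eldan (2015). The moment matching in Appendix C follows work on support size (Wu & Yang, 2019), which Blais et al. (2021) applied to testing halfspaces. Our main new step is the reduction from such testing problems to learning under shortcut shift (Lemma 3).

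## 3 Preliminaries

### 3.1 Problem Setting

The label $Y\in\{\pm1\}$, mediator $M$, shortcuts $V$ and input $X$ have the source law

$$P_s(y)\,P_s(m\mid y)\,P_s(v\mid y)\,P_s(x\mid m,v).$$

We assume $M=\pi(X)$ for an unknown map $\pi$. The vector $V$ may have any dimension. The learner sees $n$ independent copies of $(X,M,Y)$ and returns any classifier of $X$.

A target $P_t\in\mathcal P_\kappa$ replaces $P_s(v\mid y)$ by a law $P_t(v\mid y)\le\kappa P_s(v\mid y)$. If every value of $V$ has probability at least $1/\kappa$ in both classes, all replacements are allowed. The main single-shortcut experiments of Zapzalka & Makar have $\kappa=10$ or $20$. Every target satisfies

$$P_t\le\kappa P_s,\qquad P_t(m,y)=P_s(m,y).\tag{1}$$

The learner knows $\kappa$, a class $\mathcal G$ of binary teachers, and a class $\mathcal F$ of at most $2^\ell$ binary students, where $\ell\ge1$ is an integer. We assume that some $g^*\in\mathcal G$ is a Bayes classifier of $Y$ from $M$, and that some $f^*\in\mathcal F$ satisfies $f^*(X)=g^*(M)$ almost surely.

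Write $R_t(f)=P_t(f(X)\ne Y)$, and define $R_s$ likewise. By (1), $f^*$ has the same risk $R^*$ on every target. We study

$$\mathrm{Ex}_n(\mathcal G,\ell,\kappa)=\sup_{\mathcal F}\ \inf_{\hat f}\ \sup_{P_s}\ \mathbb E\Big[\sup_{P_t\in\mathcal P_\kappa}R_t(\hat f)-R^*\Big].$$

The first supremum includes the choice of input space. We make the usual measurability assumptions, and $c,C>0$ denote absolute constants.

### 3.2 Teacher Classes

**Definition 1.** A class is *signed* if $M=(B,Z)\in\{\pm1\}\times\mathcal Z$ and $\mathcal G=\{g_E:E\in\mathcal E\}$ for a family $\mathcal E$ of subsets of $\mathcal Z$, where $g_E(b,z)=-b$ for $z\in E$ and $g_E(b,z)=b$ otherwise.

Thus $B$ is a default prediction and $E$ is a set of exceptions. We use three signed classes.

- *Lookup tables:* $E$ is any subset of $[d]$.
- *Strata:* $E\subset[d]\times\mathbb N$ has at most one point in each stratum $\{i\}\times\mathbb N$.
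- *Slabs:* $E=\{z\in\mathbb R^d:|\langle a,z\rangle|\le\tau\}$, with $a\in\mathbb R^d$ and $\tau\ge0$.

We also consider *linear teachers* $m\mapsto\operatorname{sign}\langle a,m\rangle$ on $\mathbb R^d$.

**Definition 2.** A *$(k,N)$-grid* is an array of distinct mediator values with $k$ rows of length $N$, together with a labeling $h$ of the array. For every choice of one entry per row (a *transversal*), some $g\in\mathcal G$ must differ from $h$ on exactly those entries of the array. The *star rank* $r$ is the largest $k\ge0$ such that $(k,N)$-grids exist for all $N$.

The first column of a $(k,2)$-grid is shattered, so $r$ is at most the VC dimension. Lookup tables have $r=0$ and strata have $r=d$. Slabs have $r\ge d-1$, because among points in general position any $d-1$ span a hyperplane that contains no other.

## 4 Certifying invariance using mediators

Any function of the mediator that imitates a student certifies that the student is robust. The function may abstain by returning $0$, and abstentions are not multiplied by $\kappa$.

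**Lemma 1.** *Let $g$ map mediators to $\{-1,0,1\}$, and put $e=P_s(g(M)=-f(X))$ and $a=P_s(g(M)=0)$. Then $R_t(f)\le R_s(f)+a+2\kappa e$ for all $P_t\in\mathcal P_\kappa$.*

*Proof.* By (1), $R_t(f)\le P_t(g\ne Y)+P_t(g=-f)\le P_s(g\ne Y)+\kappa e$. Also $P_s(g\ne Y)\le R_s(f)+a+e$. ∎

Call a learning rule a *$(k,\alpha)$-rule* if, from $u-1$ independent points labeled by any $g\in\mathcal G$, it errs on a fresh point with probability at most $k/u$ and abstains with probability at most $\alpha$.

**Lemma 2.** *A class of VC dimension $d$ and star rank $r$ has a $(d,0)$-rule and an $(r,C_{\mathcal G}u^{-\gamma})$-rule, where $C_{\mathcal G},\gamma>0$ depend only on $\mathcal G$. If the mediator takes $K$ values, there is a $(0,K/u)$-rule.*

The proof is in Appendix A. Our estimator, *reverse distillation*, fits a teacher to each student. Let $u=\lfloor n/2\rfloor$.

**Teachers (Step 1).** For each $f\in\mathcal F$, run a $(k,\alpha)$-rule on the first $u-1$ pairs $(M_i,f(X_i))$ to obtain $g_f$. If no member of $\mathcal G$ fits these pairs, set $g_f\equiv0$.

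**Student (Step 2).** On the last $u$ examples, compute the risk $\hat R(f)$, the frequency $\hat a_f$ of $g_f=0$, and the frequency $\hat e_f$ of $g_f=-f$. Call $f$ *admissible* if some $g\in\mathcal G$ agrees with it on all these examples. Return an admissible minimizer of

$$\mathrm{score}(f)=\hat R(f)+2\hat a_f+4\kappa\hat e_f.$$

## 5 Theory

Throughout this section, $\rho=\sqrt{\min(\ell,d)/n}$.

### 5.1 The teacher pays for the shift

**Theorem 1.** *Let $\mathcal G$ have VC dimension $d\ge1$, and let $\kappa\ge1$. Reverse distillation with a $(k,\alpha)$-rule gives*

$$\mathrm{Ex}_n(\mathcal G,\ell,\kappa)\le C\Big(\rho+\frac{\kappa(\ell+k)}n\Big)+2\alpha.$$

*In particular, one may take $k=d$ and $\alpha=0$.*

**Theorem 2.** *For slab teachers in $\mathbb R^d$ and all $n,\ell,d\ge1$ and $\kappa\ge10$,*

$$\mathrm{Ex}_n(\mathcal G,\ell,\kappa)\asymp\min\Big\{1,\ \rho+\frac{\kappa(\ell+d)}n\Big\}.$$

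*With two students, the lower bound $c\min\{1,\kappa d/n\}$ holds on instances where $V$ is binary, every $P_s(v\mid y)\ge1/\kappa$, and $P_s(Y\ne g^*(M)\mid M)\le1/3$. For learners that must return one of the two students, it holds even if $\pi$ is known.*

Both proofs are in Appendix B. The hard instance follows the X-ray example. The inputs on which the students disagree form two groups. One group has ordinary Gaussian mediators, and the other has mediators on a hidden hyperplane. Telling the groups apart takes order $d$ such inputs, and they arrive at a rate of order at most $1/\kappa$.

Take $n=\kappa d$ with $\kappa$ large. An empirical risk minimizing teacher $\hat g$ then has excess risk $O(\kappa^{-1/2})$ on every target, yet every learner's student has constant excess risk on some instance. Now $R_t(\hat f)$ is at most the risk of $\hat g$ plus the worst-group disagreement between $\hat f$ and $\hat g$. That disagreement therefore stays bounded away from zero. It is the zero-one version of the quantity in Proposition 2 of Zapzalka & Makar, and no cross-fitting scheme can remove it.

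### 5.2 Which teachers are expensive

**Theorem 3.** *Let $\kappa\ge10$.*

*(a) Every signed class of VC dimension $1\le d<\infty$ and star rank $r$ satisfies*

$$c\min\Big\{1,\ \rho+\frac{\kappa(\ell+\sqrt{\ell r})}n\Big\}\le\mathrm{Ex}_n\le C\Big(\rho+\frac{\kappa(\ell+r)}n\Big)+C_{\mathcal G}n^{-\gamma},$$

*where $C_{\mathcal G},\gamma>0$ depend only on $\mathcal G$. The upper bound does not need the class to be signed.*

*(b) For strata, $\mathrm{Ex}_n\asymp\min\{1,\ \rho+\kappa(\ell+\sqrt{\ell d})/n\}$.*

*(c) For lookup tables, $\mathrm{Ex}_n\le C(\rho+(\kappa\ell+d)/n)$.*

*(d) For linear teachers with $n\ge d\ge3$, $\mathrm{Ex}_n\ge c\min\{1,\ \kappa(\ell+d/\log d)/n\}$.*

The proof is in Appendix C. Strata attain the lower coefficient in (a) and slabs attain the upper one, so neither can be improved as a function of $r$. Parts (c) and (d) separate discrete concepts from continuous mediators. For a lookup table, the costs of teacher capacity and shortcut rarity add. For a linear teacher, they multiply, up to a logarithm.

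### 5.3 Bottlenecks and shortcut labels

**Theorem 4.** *Consider slab teachers and $\kappa\ge10$.*

*(a) Suppose that the learner is also given a class $\Pi\ni\pi$ of at most $2^p$ maps, with $p\ge16$ an integer. In the worst case over $\mathcal F$ and $\Pi$, the minimax excess risk lies between*

$$c\min\Big\{1,\frac{\kappa\min(p,\ell+d)}n\Big\}\quad\text{and}\quad C\Big(\sqrt{\frac dn}+\frac{\kappa\min(p,\ell+d)}n\Big).$$

*(b) On the two-student instances of Theorem 2, a learner that sees $V$ in place of $M$ achieves excess risk $C\sqrt{\kappa/n}$.*

The proof is in Appendix D. By (a), the better of MBM and reverse distillation has the optimal coefficient of $\kappa/n$. The complexity of the mediator model should be compared with that of the student and teacher *together*. By (b), at $n=\kappa d$ a one-bit shortcut label gives excess risk $O(d^{-1/2})$, while the full mediator leaves a constant.

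## 6 Conclusion

Mediators remove the need to name shortcuts. In exchange, the learner must distinguish rare shortcut values from exceptional mediators. For flexible teachers this can take a number of examples proportional to teacher capacity times shortcut rarity, and reverse distillation matches that cost.

**Limitations and Future Work.** Our results use the zero-one loss, exact realizability and worst-case finite student classes. Structured students may do better. Reverse distillation is not computationally efficient, and we report no experiments. For linear teachers a factor $\log d$ remains open, and the hard instances have uninformative labels on a subset of mediator values. For a general signed class, we do not know where the rate falls within Theorem 3(a).

## A Section 4 Proofs

**Proof of Lemma 2.** The $(d,0)$-rule is the one-inclusion predictor of Haussler et al. (1994).

For the other rules, let $A$ be the set of training and test points, so $|A|\le u$. Join two labelings in $\mathcal G|_A$ by an edge if they differ at exactly one point. The training labels either determine the test label or single out an edge. We assign to each edge either an endpoint to predict or an abstention, in a way that depends only on $A$. Suppose that each labeling has at most $k$ incident edges predicting against it, and at most $a$ that abstain. By exchangeability, this gives a $(k,a/u)$-rule. Abstaining on every edge gives the $(0,K/u)$-rule.

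*Peeling.* Make a left and a right copy of each labeling. Each edge $\{h,h'\}$ yields two edges, $h_Lh'_R$ and $h'_Lh_R$. Fix $a>2r$. Repeatedly delete a left vertex of current degree at most $a$, or a right vertex of current degree at most $r$, and charge its remaining edges to it.

Suppose that all vertices get deleted. If a copy of $\{h,h'\}$ is charged to a right vertex, say $h'_R$, predict $h$, breaking ties arbitrarily. Otherwise abstain. Every error against $h$ is charged to $h_R$, and every abstention at $h$ is charged to $h_L$. This gives an $(r,a/u)$-rule.

*Peeling succeeds for large $a$.* Put $q=r+1$, and choose $N$ such that no $(q,N)$-grid exists. Suppose that peeling gets stuck. Then the remaining left vertices have degree above $a$, and the remaining right vertices have degree above $r$.

Start at a remaining left vertex $h$ and walk in the remaining graph, flipping the points $m_1,m_1',m_2,\dots,m'_r,m_q$ in turn. Choose each $m_i$ different from all earlier flips, which leaves at least $a-2r$ choices. Choose $m_i'\notin\{m_1,\dots,m_i\}$ by a fixed rule, which is possible because $i\le r$. This produces at least $(a-2r)^q$ *good* tuples $(m_1,\dots,m_q)$. For each of them, some teacher differs from $h$ on the tuple and on at most $r$ *extra* points of $A$.

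Following Erdős (1964), fill a $q\times N$ array with independent uniform points of $A$. Apply Jensen's inequality to one row at a time. All $N^q$ transversals are then good with probability at least $((a-2r)/|A|)^{qN^q}$.

If all transversals are good, the array is a grid unless two entries coincide or some entry is an extra point of a transversal. By a union bound, these exceptions have probability at most $K_0/|A|$, where $K_0=2q^2N^{q+1}$. No grid exists, so with $\gamma=1/(qN^q)$,

$$a\le2r+K_0^{\gamma}u^{1-\gamma}.$$

Peeling therefore succeeds for any larger $a$. ∎

## B Section 5.1 Proofs

### B.1 Proof of Theorem 1

We may assume $n\ge2$. An event with probability $P$ and frequency $\hat P$ in $u$ trials satisfies $\mathbb E\exp(u(P/2-\hat P))\le1$. Hence, for at most $2^\ell$ events,

$$\mathbb E\max(P-2\hat P)\le2\ell/u.\tag{2}$$

We also claim that

$$\mathbb E\max_{f\text{ admissible}}\big(R_s(f)-\hat R(f)\big)\le C\big(\sqrt{\min(\ell,d)/u}+\ell/u\big).\tag{3}$$

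Hoeffding's inequality gives the bound $C\sqrt{\ell/u}$, so we may assume $d\le\min(\ell,u)$. If $g$ witnesses the admissibility of $f$, then

$$R_s(f)-\hat R(f)\le P_s(f\ne g)+R_s(g)-\hat R(g).$$

The last difference has expected supremum at most $C\sqrt{d/u}$. For fixed $f$, the sets $\{f\ne g\}$ have VC dimension at most $d$. The $\varepsilon$-net theorem and a union bound over $\mathcal F$ then bound the expected maximum of the first term by $C(d\log(eu/d)+\ell)/u$. This proves (3).

Let $a_f,e_f$ be the population versions of $\hat a_f,\hat e_f$. By Lemma 1, at $f=\hat f$,

$$\sup_{P_t}R_t(f)\le\mathrm{score}(f)+(R_s-\hat R)(f)+(a_f-2\hat a_f)+2\kappa(e_f-2\hat e_f).$$

Since $f^*$ is admissible,

$$\mathbb E\,\mathrm{score}(\hat f)\le\mathbb E\,\mathrm{score}(f^*)\le R^*+2\alpha+4\kappa k/u.$$

Bound the other three terms by (3) and by (2), conditionally on Step 1. ∎

### B.2 From testing to learning

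Write $|\nu|$ for the total mass of a measure $\nu$.

**Definition 3.** A signed class has an *$(\ell,D,W)$-decoy* if the following holds for every $\eta>0$. There are a probability measure $\mu$ on $\mathcal Z$ and a random quadruple $(E,E',\nu,\nu')$. Here $E\in\mathcal E$, the set $E'$ is disjoint from $E$, and $\nu,\nu'$ are finite measures on $E,E'$ respectively. They satisfy:

1. $\mu(E\cup E')\le\eta$ always, and $\ell(D+\mathbb E|\nu|+\mathbb E|\nu'|)\le W$.
2. Given the quadruple, draw independent Poisson samples $S_j^+$ of intensity $D\mu+\nu'$ and $S_j^-$ of intensity $\nu$, for $j\in[\ell]$. Exchanging $S_1^+$ and $S_1^-$ changes the unconditional joint law of these samples by at most $1/4$ in total variation.

**Lemma 3.** *Suppose that $\kappa\ge10$ and that an $(\ell,D,W)$-decoy exists with $\ell D\le n/\kappa$ and $W\le n$. Then*

$$\mathrm{Ex}_n\ge\frac{\kappa\ell D}{1000\,n}.$$

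*This remains true if the learner is given a suitable class $\Pi\ni\pi$ of $2^p$ maps, for any integer $p\ge\max(16,200W)$. If $\nu'\equiv0$, the hard instances have label noise at most $1/3$.*

*Proof.* Fix such a $p$, and fix $\eta$ with $(9n+1)\eta\le0.01$. Independently draw the quadruple, a uniform $\sigma\in\{\pm1\}^\ell$ and a uniform $\xi\in\mathbb F_2^p$. Call $z\notin E\cup E'$ *ordinary*. Let $\mu^\circ$ be the restriction of $\mu$ to ordinary points, and put $\ell_b=\#\{j:\sigma_j=b\}$.

*Step 1: mediator and label.* Let $\theta=2/3$ if $\nu'\equiv0$, and $\theta=1/2$ otherwise. Define

$$q(-b\mid b)=\theta,\qquad q(b\mid b)=1-\theta,$$
$$w_0(b,b)=3n,\qquad w_0(b,-b)=n,\qquad w(b,y)=w_0(b,y)+\ell_bD\,q(y\mid b).$$

The law of $(B,Z,Y)$ is $\Lambda/|\Lambda|$, where

$$\Lambda(b,dz,y)=w(b,y)\,\mu^\circ(dz)+q(y\mid b)\big(\ell_b\,\nu'(dz)+\ell_{-b}\,\nu(dz)\big).$$

Its total mass satisfies

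$$7n\le|\Lambda|\le8n+\ell(D+|\nu|+|\nu'|).\tag{4}$$

Since $\ell D\le n/10$, we have $3n\le w(b,b)\le3.1n$ and $n\le w(b,-b)\le1.1n$. So $g_E$ is correct with conditional probability at least $2/3$ at ordinary points, $\theta$ on $E$, and $1/2$ on the support of $\nu'$. It is a Bayes teacher, with the stated noise bound.

*Step 2: shortcut.* Put $\beta=\kappa D(1-\theta)/(4n)$, so that $\ell\beta\le1/8$. Draw $V\in\{-1,0,1\}$ independently of $M$ given $Y$, with

$$P_s(V=b\mid Y=y)=\frac{D\,q(y\mid b)}{\beta\,w(b,y)},\qquad b=\pm1.$$

This lies in $[1/\kappa,4/(3\kappa)]$ for $b=y$ and in $[1/\kappa,8/\kappa]$ for $b=-y$. The two values sum to less than one. The target is $V=Y$, which belongs to $\mathcal P_\kappa$.

*Step 3: input and students.* Given $(b,z,v)$, an example is either *clear* or assigned to a *cell* $j\in[\ell]$.

- If $z$ is ordinary and $v=b$, it goes to each cell with $\sigma_j=b$ with probability $\beta$. All other ordinary examples are clear.
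- If $z\in E'$, it goes to a uniformly chosen cell with $\sigma_j=b$.
- If $z\in E$, it goes to a uniformly chosen cell with $\sigma_j=-b$.

The required cells exist $\Lambda$-almost surely. A clear input is $X=(0,z,b)$. An input in cell $j$ is

$$X=\big(j,\ z,\ U,\ b(-1)^{\langle\xi,U\rangle}\big),$$

with $U$ uniform in $\mathbb F_2^p$. Thus $M=\pi_\xi(X)$ for one of $2^p$ known maps.

For each $\sigma'\in\{\pm1\}^\ell$, the student $f_{\sigma'}$ returns $b$ on clear inputs and $\sigma'_j$ in cell $j$. This class does not depend on the random choices above, and $f_\sigma(X)=g_E(M)$.

*Step 4: excess risk.* Under the target, $f_\sigma$ is a Bayes classifier of $Y$ from $X$. On clear inputs this holds because $(1-\ell_b\beta)w(b,b)\ge w(b,-b)$. On $E\cup E'$ it holds because the input ignores $V$. An ordinary input in cell $j$ has $Y=V=b=\sigma_j$ with certainty.

The ordinary inputs in cell $j$ have target mass

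$$\beta\,w(\sigma_j,\sigma_j)\,|\mu^\circ|/|\Lambda|\ge\kappa D/(8|\Lambda|).$$

Let $X_j$ be a fresh input of this kind. Then

$$\mathbb E[R_t(\hat f)-R^*]\ge\frac{\kappa D}{224\,n}\sum_{j=1}^\ell\Pr\big(\hat f(X_j)\ne\sigma_j,\ |\Lambda|\le28n\big).\tag{5}$$

*Step 5: indistinguishability.* Draw a Poisson number of source examples with mean $|\Lambda|$, and give the learner the first $n$. By (4) and a Chernoff bound, there are too few with probability below $0.02$.

The clear examples and the cells form independent Poisson processes, given the instance. By Steps 1–3, their intensities in $(b,z,y)$ are

$$\begin{aligned}
\text{clear:}&\quad w_0(b,y)\,\mu^\circ,\\
\text{cell }j,\ b=\sigma_j:&\quad q(y\mid b)\,(D\mu^\circ+\nu'),\\
\text{cell }j,\ b=-\sigma_j:&\quad q(y\mid b)\,\nu.
\end{aligned}$$

We make two changes to the joint law of the sample and $X_j$.

First, replace the last coordinate of every cell input by an independent fair sign. If the vectors $U$ are linearly independent, this leaves the law unchanged, because $\xi$ is uniform. The number of training inputs in cells has mean at most $W$, so it exceeds $p/2$ with probability at most $0.01$. Otherwise the vectors, including that of $X_j$, are dependent with probability at most $2^{1-p/2}<0.01$.

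Second, replace $\mu^\circ$ by $\mu$, both in the sample and in $X_j$. This costs at most $(9n+1)\eta\le0.01$ in total variation.

After these changes, $X_j$ and the clear examples are independent of $\sigma$ and of the cells. In cell $i$, the $z$-values with $b=\sigma_i$ form $S_i^+$, and those with $b=-\sigma_i$ form $S_i^-$. Labels are drawn from $q(\cdot\mid b)$ whatever $\sigma$ is. Flipping $\sigma_j$ therefore only exchanges $S_j^+$ and $S_j^-$. By Definition 3 and symmetry in $j$, any guess of $\sigma_j$ is wrong with probability at least $3/8$.

The couplings above cost at most $0.05$ in total. By (4) and Markov's inequality, $\Pr(|\Lambda|>28n)\le0.05$. Each probability in (5) thus exceeds $1/4$. This bounds the average over instances, and hence the worst case. ∎

Independent thinning turns an $(\ell,D,W)$-decoy into an $(\ell,\lambda D,\lambda W)$-decoy for any $\lambda\in(0,1]$. Choose the largest $\lambda$ that Lemma 3 allows. An $(\ell,D,2\ell D)$-decoy then gives the lower bound

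$$c\min\{1,\ \kappa\min(\ell D,p)/n\}\tag{6}$$

for all $n$ and all $p\ge16$. When no class $\Pi$ is given, read $p=\infty$.

### B.3 Proof of Theorem 2

Slabs have VC dimension $O(d)$, as intersections of two halfspaces, and they shatter the standard basis. Theorem 1 gives the upper bound. We prove the three terms of the lower bound separately. The first two arguments apply to every signed class.

*The term $\rho$.* Take $X=M$ and $V$ constant. Support $M$ on $\min(\ell,d)$ shattered points, and let $\mathcal F$ realize all their labelings. The classical lower bound for classification (Devroye & Lugosi, 1995) gives $c\min\{1,\rho\}$.

*The term $\kappa\ell/n$.* Negating $b$ whenever $z$ lies in a fixed set $E_0$ replaces each $E$ by $E\triangle E_0$ and leaves $\mathrm{Ex}_n$ unchanged. So we may assume $\emptyset\in\mathcal E$. Take any $\mu$, with $E=E'=\emptyset$ and $D=1/4$. The exchange has no effect unless $S_1^+$ is nonempty, which has probability at most $1/4$. Apply (6).

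*The term $\kappa d/n$.* By monotonicity we may take $\ell=1$, and by the previous case we may take $d\ge4$. Let $\mu=\mathcal N(0,I_d)$, and let $a$ be a uniform unit vector. Put $E=a^\perp$, $\nu=D\,\mathcal N(0,I_d-aa^\top)$ and $E'=\emptyset$.

Compare $K\le d/2$ independent points from $\mu$ with $K$ points from $\nu/D$, averaged over $a$. Both laws are invariant under orthogonal maps, so their distance equals that of their Gram matrices. These are Wishart matrices with $d$ and $d-1$ degrees of freedom.

In the Bartlett decomposition, all entries are independent and only the diagonal laws differ. The squared diagonal entries are $\chi^2_{d-i+1}$ in one case and $\chi^2_{d-i}$ in the other, for $i\le K$. With $\psi$ the digamma function and $j\ge2$,

$$\mathrm{KL}(\chi_j^2\,\|\,\chi_{j+1}^2)=\log\Gamma\big(\tfrac{j+1}2\big)-\log\Gamma\big(\tfrac j2\big)-\tfrac12\psi\big(\tfrac j2\big)\le\tfrac18\psi'\big(\tfrac j2\big)\le\tfrac1{2j}.$$

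The total divergence is at most $K/d$. By Pinsker's inequality, the total variation is at most $\sqrt{2K/d}$, and this bound is trivial for $K>d/2$.

Now average over $K\sim\mathrm{Poisson}(D)$. The independent samples $S_1^+$ and $S_1^-$ have laws within $\sqrt{2D/d}$ of each other. So $D=d/128$ gives a $(1,D,2D)$-decoy, and (6) applies.

*The remaining claims.* Both decoys have $\nu'\equiv0$, which gives the noise bound. For $\ell=1$, the input depends on $V$ only through $\mathbf 1[V=\sigma_1]$, so we may use this bit as the shortcut. Given either label, it equals one with probability in $[1/\kappa,8/\kappa]$. Both of its values therefore have probability at least $1/\kappa$.

A learner that returns a member of $\mathcal F$ guesses $\sigma_1$ without seeing $X_1$. For such a learner, fix $\xi=0$ and omit the first change in Step 5. The last coordinate of a training input is then $b$, which the mediator already reveals. ∎

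## C Section 5.2 Proofs

Part (c) of Theorem 3 and the upper bound in (a) follow from Theorem 1 and Lemma 2.

**Lower bound in (a).** By Appendix B.3, it remains to obtain the term $\kappa\sqrt{\ell r}/n$ for $r\ge1$. Take an $(r,N)$-grid with $N\ge\max(3,1/\eta)$.

Its entries have distinct $z$-values. Indeed, $g(b,z)g(-b,z)=-1$ for every teacher. For any two entries, however, one transversal contains neither and another contains exactly one, so the product of their labels is not constant.

After negating $b$ on a fixed set as before, every transversal is the trace on the grid of some $E\in\mathcal E$. Let $\mu$ be uniform on the grid. Draw a uniform transversal, let $E$ realize it, and let $\nu$ be $D$ times the uniform law on it. Put $E'=\emptyset$. Then $\mu(E)=1/N$.

Condition on the rows of all sampled points. Suppose that no point of $S_1^-$ shares its row with another point of $\bigcup_jS_j^-$. Then the columns of $S_1^-$ are uniform and independent of each other and of all other samples. This supposition fails with probability at most $\ell D^2/r$, the expected number of offending pairs.

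The joint law is thus within $\ell D^2/r$ of one in which $S_1^-$ is an independent Poisson sample of intensity $D\mu$. The latter law is invariant under the exchange. So $D=\sqrt{r/(8\ell)}$ gives an $(\ell,D,2\ell D)$-decoy, and (6) applies. ∎

**Proof of (b).** The lower bound is (a). For the upper bound, minimize empirical risk among the students that are admissible on the whole sample.

Fix $f$, and call an example *flagged* if $f(X)=-B$. In stratum $i$, rank the points $z$ by decreasing flagged source mass, and let $z_i$ be the first. Let $s_i$ be the flagged mass of the other points in the stratum. Let $s_i'$ be the smaller of the flagged and unflagged masses at $z_i$.

Consider the teacher that makes $z_i$ an exception exactly when its flagged mass is the larger of the two. It disagrees with $f$ with probability $e_f=\sum_ie_i$, where $e_i=s_i+s_i'$.

Each stratum contains two disjoint events of probability at least $e_i/3$ that cannot both occur in the sample if $f$ is admissible.

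- If $s_i'\ge e_i/3$, take "flagged at $z_i$" and "unflagged at $z_i$".
- Otherwise take "flagged at a point of odd rank" and "flagged at a point of even rank". Each has mass at least $s_i/2\ge e_i/3$.

Put $x_i=ne_i/6$ and $x=\sum_ix_i$. On a sample of size $\mathrm{Poisson}(n/2)$, the probability that $f$ is admissible is at most

$$\prod_i\big(1-(1-e^{-x_i})^2\big)\le\prod_i(1+x_i)e^{-x_i}\le\exp\Big(-\sum_i\frac{x_i^2}{2(1+x_i)}\Big)\le\exp\Big(-\frac{x^2}{2(d+x)}\Big).$$

The last step is the Cauchy–Schwarz inequality. Admissibility is preserved by deleting examples, and the Poisson size is at most $n$ with probability at least $1/2$. So the bound holds for $n$ examples with an extra factor of two.

A union bound over $\mathcal F$ and integration give

$$\mathbb E\max_{f\text{ admissible}}e_f\le C(\ell+\sqrt{\ell d})/n.$$

Lemma 1, together with (3) for $u=n$, completes the proof. ∎

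**Proof of (d).** Let $k=\lfloor(d-1)/2\rfloor$, and restrict the mediator to the points $b\,(1,z,\dots,z^{d-1})$ with $z\in\mathbb N$. If $|E|\le k$, the polynomial $\prod_{z'\in E}(z-z')^2-\tfrac12$ has degree at most $d-1$ and is negative on $\mathbb N$ exactly at $E$. So linear teachers contain the signed class of all such sets $E$. This gives the term $\kappa\ell/n$. By thinning and Lemma 3, it remains to build a $(1,D,d)$-decoy with $D\asymp d/\log d$.

Put $L=\lceil\log_2d\rceil+7$ and $D=k/(1000L)$. For $|j|\le L$, let

$$\omega_j=\binom{2L}{L+j}\Big/\binom{2L}{L}\le1,\qquad\lambda_j=\frac{j^2}{12L}.$$

A finite difference of order $2L$ annihilates polynomials of lower degree. Hence

$$\sum_j(-1)^j\omega_j\lambda_j^s=0\qquad(0\le s<L).\tag{7}$$

Let $\mu$ be uniform on $[N]$. For each $j\ne0$, independently place a $\mathrm{Poisson}(D\omega_j/\lambda_j)$ number of atoms of mass $\lambda_j$ at independent uniform locations. The atoms with odd $j$ form $\nu$, and those with even $j$ form $\nu'$. Let $E$ and $E'$ be their supports. Then

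$$D+\mathbb E|\nu|+\mathbb E|\nu'|\le(2L+1)D\le d.$$

The samples $S_1^+$ and $S_1^-$ are independent. Each is a union of clusters of repeated points, placed at independent uniform locations. The numbers of clusters of each size $i\ge1$ are independent Poisson variables with means

$$D\sum_j\omega_je^{-\lambda_j}\lambda_j^{i-1}/i!.$$

The sum runs over odd $j$ for $S_1^-$ and over even $j$ for $S_1^+$. The term $j=0$ accounts for $D\mu$.

Expand $e^{-\lambda_j}$ in powers of $\lambda_j$. By (7), the terms of degree below $L$ cancel in the difference of the two means. Since $\lambda_j\le L/12$, the absolute differences sum over $i$ to at most

$$d\sum_{s\ge L}\frac{(L/6)^s}{s!}\le d\,2^{1-L}\le\frac1{64}.$$

This bounds the total variation between the laws of the two samples.

Finally, reset $E,E',\nu,\nu'$ to be empty if $|E|>k$, or $E\cap E'\ne\emptyset$, or $\mu(E\cup E')>\eta$. We have

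$$\mathbb E|E|\le12LD\sum_{j\text{ odd}}j^{-2}\le3\pi^2LD\le0.03k.$$

The reset therefore has probability at most $0.03+o(1)$ as $N\to\infty$. The exchange changes the law by at most $2(1/64+0.03)+o(1)$, which is below $1/4$ for large $N$. ∎

## D Section 5.3 Proofs

**Proof of Theorem 4(a).** The lower bound is (6), applied to the two decoys of Appendix B.3. If $p\ge\ell+d$, Theorem 1 gives the upper bound.

Otherwise, choose $\hat\pi\in\Pi$ consistent with the sample, and let $\hat g$ minimize empirical risk over $\mathcal G$. By (1),

$$R_t(\hat g\circ\hat\pi)\le R_s(\hat g)+\kappa P_s(\hat\pi(X)\ne M).$$

The first term has mean at most $R^*+C\sqrt{d/n}$. By (2), the second has mean at most $2\kappa p/n$. ∎

**Proof of Theorem 4(b).** On these instances, $\mathcal P_\kappa$ contains every law of $V$ given $Y$. The worst-case risk of a student is therefore

$$\sum_yP_s(y)\max_vP_s(f(X)\ne y\mid y,v),$$

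which equals $R^*$ for $f^*$. Each of the four groups has source probability at least $c/\kappa$. The plug-in estimate of this expression thus has mean absolute error at most $C\sqrt{\kappa/n}$ for each of the two students. Return the student with the smaller estimate. ∎
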